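# Escaping Saddle-Points Optimally without Variance Reduction under Strong Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the cost of finding an $\epsilon$-local minimizer depends on the constant $\rho$ of the strong growth condition, and show that the optimal cost can be attained without variance reduction. The known bound for Perturbed Stochastic Gradient Descent (PSGD) under this condition is $\tilde{\mathcal O}(\rho/\epsilon^{2})$. For sample losses that are smooth in mean square, and for $\epsilon\lesssim1/\rho$, we show that a restarted PSGD with a longer step needs only $\tilde{\mathcal O}(\rho^{1/2}/\epsilon^{2})$ stochastic gradients. Adding momentum lowers this to $\tilde{\mathcal O}(\rho^{3/4}/\epsilon^{7/4})$. Both methods use each sample once, at one point, and neither needs light-tailed noise. We then prove a lower bound of $\Omega(\rho^{3/4}/\epsilon^{7/4})$ for all randomized first-order algorithms, including those that reuse samples freely.

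## 1 Introduction

Over-parametrized models can fit their training data exactly, and the noise in their stochastic gradients shrinks as training proceeds. The strong growth condition (SGC) of [SL13, VBS19] models this by bounding the second moment of the stochastic gradient by $\rho\|\nabla f\|^2$. Roy, Balasubramanian, Ghadimi and Mohapatra [RBGM20] brought SGC to the study of saddle-points. Their bound for PSGD is $\tilde{\mathcal O}(1/\epsilon^2)$ iterations with minibatches of size $\tilde{\mathcal O}(\rho)$. They offer it as a reason to prefer simple methods to variance reduction, which often performs poorly in deep learning [DB19].

That comparison treats $\rho$ as a constant, but $\rho$ can be large. If at some point exactly one of $n$ training examples has a nonzero gradient, then $\rho\ge n$. The bound $\rho/\epsilon^2$ is then no better than that of full-batch gradient descent. Variance reduction is the usual way to make such a linear dependence sublinear. We therefore ask: *what is the optimal dependence on $\rho$, and does attaining it require variance reduction?*

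We study the problem
$$\min_{x\in\mathbb R^d}\ f(x):=\mathbf E_\xi[F(x,\xi)],\qquad f^*:=\inf f>-\infty .$$
Call a method *single-use* if every sample $\xi$ it draws supplies one gradient at one point. This excludes SVRG, SPIDER and finite-difference Hessian-vector products, which all subtract two gradients of the same sample.

We show that smooth samples allow SGD to take steps of order $\rho^{-1/2}$, where the standard analysis allows $\rho^{-1}$. This yields single-use methods whose leading terms match those of variance-reduced methods on a finite sum of $\rho$ functions. The accelerated version is optimal up to logarithmic factors, even among methods that reuse samples. Table 1 summarizes the results.

| Algorithm | Setting | Single-use | Oracle calls |
|---|---|---|---|
| PSGD [RBGM20] | SGC, light tails | yes | $\tilde{\mathcal O}(\rho\,\epsilon^{-2})$ |
| SPIDER [FLLZ18] | sum of $n$ terms | no | $\tilde{\mathcal O}(n^{1/2}\epsilon^{-2}+\epsilon^{-5/2})$ |
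| FastCubic [AAB+17, AL18] | sum of $n$ terms | no | $\tilde{\mathcal O}(n^{3/4}\epsilon^{-7/4})$ |
| **Restarted PSGD**, Theorem 3.1a | SGC | yes | $\tilde{\mathcal O}(\rho^{1/2}\epsilon^{-2})$ |
| **With momentum**, Theorem 3.1b | SGC | yes | $\tilde{\mathcal O}(\rho^{3/4}\epsilon^{-7/4})$ |
| **Any first-order method**, Theorem 4.1 | SGC | either | $\Omega(\rho^{3/4}\epsilon^{-7/4})$ |

*Table 1: Cost of finding an $\epsilon$-local minimizer when $\epsilon\lesssim1/\rho$ (or $\epsilon\lesssim 1/n$). Smoothness constants are suppressed; see Remark 4.*

**More Related Works.** The rate $\rho/\epsilon^2$ for first-order stationary points is due to [VBS19], and the other nonconvex guarantees under SGC that we know of are also at least linear in $\rho$. Our algorithm borrows restarts, averaging and local quadratic models from [FLZ19, LL23]. It takes the coupling argument from [JGN+17], and the use of separate step sizes for gradient and momentum from [JKK+18, VBS19]. The new ingredients are Lemma 2.1 and an energy function adapted to it.

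For lower bounds, the gated chain we use goes back to [CDHS20], and the sharp deterministic exponent $7/4$ is from [Zho26a]. Giving each component of a sum its own chain is a device of [LZ18, ZG19], and our treatment of randomized algorithms is in the spirit of [CDL+23]. Near-optimal bounds for local minimizers of general finite sums appear in [Zho26b]. A lower bound for general finite sums does not settle our question, because here the hard instance must satisfy SGC at every point.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|X\|_{L^2}=(\mathbf E\|X\|^2)^{1/2}$, and $\|u\|_S^2=u^\top Su$. The letters $c,C$ denote positive absolute constants that may change from line to line. The functions $f$ and $F(\cdot,\xi)$ are twice continuously differentiable, and the following hold for all $x,y$.

**Assumption 2.1 (SGC).** $\mathbf E\nabla F(x,\xi)=\nabla f(x)$ and $\|\nabla F(x,\xi)\|_{L^2}\le\sqrt\rho\,\|\nabla f(x)\|$, where $\rho\ge1$.

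**Assumption 2.2 (Lipschitz Gradient).** $\|\nabla F(x,\xi)-\nabla F(y,\xi)\|_{L^2}\le L_G\|x-y\|$.

**Assumption 2.3 (Lipschitz Hessian).** $\|\nabla^2f(x)-\nabla^2f(y)\|\le L_H\|x-y\|$ and $\|\nabla^2F(x,\xi)-\nabla^2F(y,\xi)\|_{L^2}\le\sqrt\rho\,L_H\|x-y\|$.

Assumption 2.2 is the usual hypothesis for variance reduction, and it implies $\|\nabla^2f\|\le L_G$. Assumptions 2.2 and 2.3 are weaker than the almost-sure conditions with the same numbers in [RBGM20].

**Definition 2.1.** A point $x$ is an *$\epsilon$-local minimizer* if $\|\nabla f(x)\|\le\epsilon$ and $\nabla^2f(x)\succeq-\sqrt{L_H\epsilon}\,I$.

We measure the starting point $x_0$ by a number $\Delta$ such that
$$f(x_0)-f^*+\|\nabla f(x_0)\|^{3/2}/\sqrt{L_H}\le\Delta. \tag{1}$$

The next lemma says that curvature above the level $L_G/\sqrt\rho$ generates no additional noise.

**Lemma 2.1.** *Let $\mu>0$, $H=\nabla^2f(x)\succeq-\mu I$ and $\|\nabla f(x)\|\le\mu^2/L_H$. Put*
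$$\bar H=H+2\mu I,\qquad \ell=L_G/\sqrt\rho+\mu,\qquad S=\min(\bar H,\ell),$$
*where the minimum is applied to the eigenvalues. For all $y,y'$ within distance $\mu/L_H$ of $x$,*
$$\|\nabla F(y,\xi)-\nabla F(y',\xi)\|_{L^2}\le6\sqrt\rho\,\|S(y-y')\| .$$

**Proof.** Since $H\succeq-\mu I$, every vector $u$ satisfies
$$\mu\|u\|\le\|\bar Hu\|,\qquad\|Hu\|\le\|\bar Hu\|. \tag{2}$$
Let $\|u\|=1$ and $R=\mu/L_H$. Then $\|\nabla f(x)\|\le\mu R$ and $\|\nabla f(x+Ru)\|\le R(\|Hu\|+3\mu/2)$. Taylor's formula and SGC give
$$\|\nabla^2F(x,\xi)u\|_{L^2}\le\frac{\|\nabla F(x+Ru,\xi)\|_{L^2}+\|\nabla F(x,\xi)\|_{L^2}}R+\frac{\sqrt\rho\,\mu}2\le\sqrt\rho\,(\|Hu\|+3\mu).$$
By Assumption 2.3 and (2), $\|\nabla^2F(w,\xi)u\|_{L^2}\le5\sqrt\rho\|\bar Hu\|$ for all $u$ whenever $\|w-x\|\le R$. Assumption 2.2 and Fatou's lemma bound the same quantity by $L_G\|u\|\le\sqrt\rho\,\ell\|u\|$.

Apply the first bound to the part of $y-y'$ in the eigenspaces where $\bar H\le\ell$, and the second to the rest. Integrating along the segment from $y'$ to $y$ gives the claim. ∎

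**Remark 1.** A simpler form of this effect is visible at the proximal point, which was used to analyze SGD in [DD19]. Let $y$ minimize $f(y)+\frac{L_G}{2\sqrt\rho}\|y-x\|^2$. Applying SGC at $y$ rather than at $x$ gives $\|\nabla F(x,\xi)\|_{L^2}\le2L_G\|x-y\|$, and so
$$\mathbf E\|\nabla F(x,\xi)\|^2\le8\sqrt\rho\,L_G\,(f(x)-f^*).$$
Applying SGC at $x$ would give the factor $2\rho L_G$. Steps longer than order $1/(\sqrt\rho L_G)$ cannot be allowed in general. For $F=\xi x^2/2$ with $\mathbf E\xi=L_G/\sqrt\rho$ and $\mathbf E\xi^2=L_G^2$, SGD diverges in mean square once its step exceeds $2/(\sqrt\rho L_G)$.

## 3 Perturbed Stochastic Gradient Descent with Long Steps

With a step of order $1/(\sqrt\rho L_G)$, the usual descent lemma fails: noise that lands in sharply curved directions can raise $f$ by more than the gradient lowers it. By Lemma 2.1, however, this displacement feeds little back into the noise, and averaging removes it. We therefore run SGD in blocks and restart from each block's average.

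Fix a failure probability $\delta\in(0,1)$ and a sufficiently large absolute constant $C_0$. Set
$$K=\Big\lceil C_0\log\Big(2+d+\frac1\delta+\frac{L_G}{\sqrt{L_H\epsilon}}+\frac{\Delta\sqrt{L_H}}{\epsilon^{3/2}}\Big)\Big\rceil,\qquad\tau=K^{-3},\qquad\mu_0=\sqrt{L_H\epsilon}.$$
For each curvature scale $\mu\in\mathcal M=\{2^j\mu_0:j\ge0\}$, let $\ell=L_G/\sqrt\rho+\mu$ and
$$\eta=\frac{\tau^2}{\rho\ell},\qquad\alpha\in\{0,\ \eta^2\ell\},\qquad\epsilon_\mu=\frac{\tau^2\mu^2}{L_H},\qquad\mathcal F_\mu=\frac{\epsilon_\mu^2}\mu,\qquad r=\frac{\tau\epsilon_\mu}{L_G+2\mu}.$$
Let $T$ be the largest integer with $\mu(\eta T+\alpha T^2)\le1$.

> **Algorithm 1: $\mathrm{Block}_\mu(y)$**
>
> **Set** $w_0=y$ and $v_0=0$.
>
> **For** $t=0,\dots,T-1$, draw a fresh $\xi_t$ and **update**
> $$g_t=\nabla F(w_t,\xi_t),\qquad v_{t+1}=v_t+g_t,\qquad w_{t+1}=w_t-\eta g_t-\alpha v_{t+1}.$$
> **Return** $\frac1T\sum_{t=1}^Tw_t$.

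For $\alpha=0$ this is averaged SGD with batch size one. We measure progress by
$$\Psi(x)=f(x)+\psi(\|\nabla f(x)\|),\qquad\psi(G)=\min_{\mu\in\mathcal M}\frac{G^2+\epsilon_\mu^2}{4\mu}.$$

The noise may have heavy tails, so a move is tested before it is accepted. The test uses the median-of-means estimate $\hat g(x)$ of $\nabla f(x)$ [HS16]. Form $4K$ independent means of $\lceil90\rho/\tau^2\rceil$ stochastic gradients each. Return the mean that is the center of the smallest ball containing more than half of them. The test statistic is
$$\begin{aligned}U(x,y)={}&\tfrac12\langle\hat g(x)+\hat g(y),y-x\rangle+\tau\big(\|\hat g(x)\|+\|\hat g(y)\|\big)\|y-x\|+L_H\|y-x\|^3\\&+\psi\big((1+2\tau)\|\hat g(y)\|\big)-\psi\big((1-\tau)\|\hat g(x)\|\big),\end{aligned}$$
which is an upper bound on $\Psi(y)-\Psi(x)$ with high probability.

> **Algorithm 2: Restarted PSGD**
>
> **Set** $x=x_0$ and repeat the following round.
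>
> 1. For each $\mu\in\{2\mu_0,4\mu_0,\dots,2^K\mu_0\}$, run $3K$ independent trials. In a trial, **sample** $\theta$ uniformly from the sphere of radius $r$ and set $y_0=x+\theta$. For $k=1,\dots,K$, compute $y_k=\mathrm{Block}_\mu(y_{k-1})$ and $U(x,y_k)$.
> 2. If some $U(x,y_k)\le-\tau\mathcal F_{\mu_0}$, **update** $x$ to one such $y_k$. Otherwise **return** $x$.

Algorithm 2 is single-use. Its analysis, given in Appendix A, has two stages. We first show that a block acts like a regularized Newton step with a small relative error. We then show that, unless $x$ is an $\epsilon$-local minimizer, a trial at a suitable scale lowers $\Psi$ with constant probability.

**Theorem 3.1.** *Let Assumptions 2.1–2.3 and (1) hold, with $\epsilon^{3/2}\le\Delta\sqrt{L_H}$. With probability at least $1-\delta$, Algorithm 2 returns an $\epsilon$-local minimizer using the following number of stochastic gradients, where $\tilde{\mathcal O}$ hides a fixed power of $K$.*

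*a) Without momentum, $\alpha=0$:*
$$\tilde{\mathcal O}\left(\frac{\rho^{1/2}L_G\Delta}{\epsilon^2}+\frac{\rho L_H^{1/2}\Delta}{\epsilon^{3/2}}\right).$$

*b) With momentum, $\alpha=\eta^2\ell$:*
$$\tilde{\mathcal O}\left(\frac{\rho^{3/4}L_G^{1/2}L_H^{1/4}\Delta}{\epsilon^{7/4}}+\frac{\rho L_H^{1/2}\Delta}{\epsilon^{3/2}}\right).$$

*In both cases the first term dominates when $\epsilon\le L_G^2/(\rho L_H)$.*

**Remark 2.** The leading terms are $\rho$ times the iteration counts of gradient descent and accelerated gradient descent on a function whose gradient is $(L_G/\sqrt\rho)$-Lipschitz. The Lipschitz constant of $\nabla f$ itself may be as large as $L_G$. In that case, $\rho$ samples spent on consecutive steps achieve much more than the same samples spent on one minibatch.

**Remark 3.** The gradient term in (1) can be removed by a warm start. Suppose only that $f(x_0)-f^*\le\Delta$, and iterate $x\leftarrow x-\hat g(x)/L_G$ until $\|\hat g(x)\|\le(\Delta^2L_H)^{1/3}$. Each step with an accurate estimate lowers $f$ by at least $c(\Delta^2L_H)^{2/3}/L_G$. Hence (1) holds with $C\Delta$ after $\tilde{\mathcal O}(\rho+\rho L_G\Delta^{-1/3}L_H^{-2/3})$ calls.

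## 4 A Lower Bound for Methods that Reuse Samples

We now give the algorithm more power. The objective is a finite sum $f=\frac1n\sum_jF_j$, so $\xi$ is uniform on $\{1,\dots,n\}$. At each call the algorithm chooses both $j$ and $x$, adaptively and possibly at random, and receives $F_j(x)$ and $\nabla F_j(x)$. This model includes all first-order variance reduction schemes.

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. Let $\rho\ge1$, $\epsilon\le cL_G^2/(\rho L_H)$ and $\epsilon^{3/2}\le c\Delta\sqrt{L_H}$. There is a distribution over finite sums satisfying Assumptions 2.1–2.3 and (1), with $x_0=0$, on which every algorithm that makes at most*
$$c\,\rho^{3/4}L_G^{1/2}L_H^{1/4}\Delta\,\epsilon^{-7/4}$$
*calls returns a point with $\|\nabla f\|>\epsilon$ with probability at least $9/10$. Each $\nabla^2F_j$ is $L_H$-Lipschitz, and the dimension is polynomial in the displayed bound.*

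The proof is in Appendix B. Together with Theorem 3.1b, it determines the minimax complexity in this range up to logarithmic factors. Reusing samples can save at most those factors.

**Remark 4.** The first-order theorem of [RBGM20] is stated in terms of the smoothness of $f$ alone. In our hard instances $\nabla f$ is $L_f$-Lipschitz with $L_f=CL_G/\sqrt\rho$, so the lower bound also reads $\Omega(\rho L_f^{1/2}L_H^{1/4}\Delta\epsilon^{-7/4})$. A sublinear dependence on $\rho$ therefore has to use the smoothness of the samples, as Theorem 3.1 does.

**Remark 5.** Optimality is meant in the worst case over problems with given $\rho,L_G,L_H,\Delta$. For a sum of $n\ll\rho$ terms, the finite-sum bounds of Table 1 can be smaller.

## 5 Summary

Under SGC with smooth samples, finding an $\epsilon$-local minimizer costs $\tilde\Theta(\rho^{3/4}\epsilon^{-7/4})$ stochastic gradients at high accuracy, and a method that never revisits a sample attains this cost. Our bounds do not match when $\epsilon\gg L_G^2/(\rho L_H)$, and variance reduction may help there. We also leave open whether the lower bound persists when Assumption 2.2 is required to hold almost surely, and whether the restarts and the test can be removed. We have not tried to reduce the logarithmic factors, which are large.

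## Appendix A: Proof of Theorem 3.1

The constants $c,C$ below do not depend on $C_0$. By enlarging $C_0$, we may assume that $\tau$, $K\tau$ and $K\sqrt\tau$ are smaller than any given absolute constant. The parameter choices give
$$\eta(L_G+2\mu)\le2\tau^2,\qquad\alpha\le\frac{\tau^2\eta}\rho,\qquad\frac14\le\mu\eta T+\mu\alpha T^2\le1,\qquad T\ge\Big\lfloor\frac1{2\tau^2}\Big\rfloor. \tag{3}$$

**Preliminaries I: one block.** On a quadratic with exact gradients, Algorithm 1 is described by the polynomials
$$p_0=0,\qquad q_t(h)=1-hp_t(h),\qquad p_{t+1}=p_t+\eta q_t+\alpha\sum_{s\le t}q_s.$$
Put $p=\frac1T\sum_{t=1}^Tp_t$ and $q=1-hp=\frac1T\sum_{t=1}^Tq_t$.

**Lemma A.1.** *For $h\in[-\mu,L_G]$ and $t\le T$:*

*a) $0\le(h+2\mu)p_t(h)\le C$.*

*b) $(h+2\mu)\,p(h)\,(1+q(h))\ge c$.*

*c) $|q(h)|\le1$ for $h\ge0$. On $[-\mu,0]$, $q$ is non-increasing and $q(h)\ge1+c|h|/\mu$.*

The next lemma will be applied both to one run of Algorithm 1 and to the difference of two runs. We write $\mathbf E_t$ for expectation given the history before $g_t$ is drawn.

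**Lemma A.2.** *Let $H,\bar H,S$ be as in Lemma 2.1, and fix a vector $b$ and a number $D\ge\|b\|$. Let $z_0=v_0=0$, $v_{t+1}=v_t+g_t$ and $z_{t+1}=z_t-\eta g_t-\alpha v_{t+1}$, where*
$$\|\mathbf E_tg_t-b-Hz_t\|\le\tau(D+\mu\|z_t\|),\qquad(\mathbf E_t\|g_t\|^2)^{1/2}\le6\sqrt\rho\,(D+\|Sz_t\|). \tag{4}$$
*Put $\bar z=\frac1T\sum_{t=1}^Tz_t$. With probability at least $1-C\tau$,*
$$\max_{t\le T}\|z_t\|\le\frac D{\mu\sqrt\tau},\qquad\|\bar H(\bar z+p(H)b)\|\le\sqrt\tau\,D. \tag{5}$$

**Preliminaries II: one trial.** Fix $x$, and write $G=\|\nabla f(x)\|$ and $\gamma=-\lambda_{\min}(\nabla^2f(x))$. The first lemma selects a scale, and the second shows that trials at this scale make progress.

**Lemma A.3.** *We have $\psi(G)\le\max\{4\mathcal F_{\mu_0},G^{3/2}/\sqrt{L_H}\}$. If $x$ is not an $\epsilon$-local minimizer, there is $\mu\in\mathcal M\setminus\{\mu_0\}$ with $G\le4\epsilon_\mu$ and $\gamma\le\mu$, for which one of the following holds:*

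*(I) $G\ge\epsilon_\mu/2$, and $\mu$ attains the minimum that defines $\psi(G)$.*

*(II) $\gamma>\mu/2$.*

**Lemma A.4.** *At the scale of Lemma A.3, a trial produces with probability at least $1/3$ a point $y\in\{y_1,\dots,y_K\}$ such that*
$$\Psi(y)\le\Psi(x)-c\mathcal F_\mu,\qquad\|\nabla f(y)\|\le C\epsilon_\mu,\qquad\|y-x\|\le CK\epsilon_\mu/\mu. \tag{6}$$

**Finishing the proof.** By Chebyshev's inequality, each mean used for $\hat g(x)$ is within $\tau\|\nabla f(x)\|/3$ of $\nabla f(x)$ with probability at least $0.9$. By Hoeffding's inequality, this holds for more than half of the means with probability at least $1-e^{-K}$. The selected ball then has radius at most $2\tau\|\nabla f(x)\|/3$ and contains one of these means. Hence
$$\|\hat g(x)-\nabla f(x)\|\le\tau\|\nabla f(x)\|. \tag{7}$$

Suppose (7) holds at $x$ and $y$. Taylor's formula gives
$$\big|f(y)-f(x)-\tfrac12\langle\nabla f(x)+\nabla f(y),y-x\rangle\big|\le L_H\|y-x\|^3.$$
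Since $\psi$ is increasing, $\Psi(y)-\Psi(x)\le U(x,y)$. So every accepted move lowers $\Psi$ by at least $\tau\mathcal F_{\mu_0}$.

Conversely, let $y$ satisfy (6). Both $\psi(G)$ and $\psi(\|\nabla f(y)\|)$ are at most $C\mathcal F_\mu$, and $\psi(\lambda\,\cdot)\le\lambda^2\psi(\cdot)$ for $\lambda\ge1$. Using $L_H\epsilon_\mu/\mu^2=\tau^2$, we get
$$U(x,y)\le\Psi(y)-\Psi(x)+C(K\tau+K^3\tau^2+\tau)\mathcal F_\mu\le-\tau\mathcal F_{\mu_0}.$$
Thus $y$ passes the test.

By (1) and Lemma A.3, $\Psi(x_0)-f^*\le2\Delta$. As long as all estimates satisfy (7), the number of rounds is therefore at most
$$N_r=\big\lceil3K^{15}\Delta\sqrt{L_H}\,\epsilon^{-3/2}\big\rceil.$$
The scale of Lemma A.3 is always among those tried. In case (I), $\mathcal F_\mu/4\le\psi(G)\le2\Delta$, so $(\mu/\mu_0)^3\le8K^{12}\Delta\sqrt{L_H}\epsilon^{-3/2}$. In case (II), $\mu<2L_G$. Either way $\mu\le2^K\mu_0$.

If $x$ is not an $\epsilon$-local minimizer, all $3K$ trials at this scale miss (6) with probability at most $(2/3)^{3K}\le e^{-K}$. A round uses $\mathcal O(K^3)$ estimates. A union bound over the first $N_r$ rounds bounds the total failure probability by $CK^3N_re^{-K}\le\delta$.

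Finally, a round runs $\mathcal O(K^3)$ blocks, and an estimate costs $\mathcal O(\rho K^7)$ calls. For $\alpha=0$ and $\alpha=\eta^2\ell$ respectively, the block length satisfies
$$T\le\frac1{\eta\mu}\le K^6\Big(\rho+\frac{\sqrt\rho\,L_G}{\mu_0}\Big),\qquad T\le\frac1{\sqrt{\alpha\mu}}\le K^6\Big(\rho+\rho^{3/4}\sqrt{\frac{L_G}{\mu_0}}\Big).$$
Multiplying the cost of a round by $N_r$ proves both parts. ∎

### A.1 Proofs of Lemmas related to Restarted PSGD

**Proof of Lemma A.1.** Each $p_t$ is a nonnegative combination of $q_0,\dots,q_{t-1}$ with total weight $p_t(0)=\eta t+\alpha t(t+1)/2$. By (3),
$$\frac{(t/T)^2}{8\mu}\le p_t(0)\le\frac{t/T}\mu. \tag{8}$$

*Case $h\le0$.* By induction, $p_t$ and $q_t$ are polynomials in $|h|$ with nonnegative coefficients, and $1\le q_t\le q_{t+1}$. For $t<T$ this gives
$$q_{t+1}\le(1+\mu\eta+\mu\alpha T)q_t\le(1+1/T)q_t.$$
So $1\le q_t\le e$, and $p_t(0)\le p_t(h)\le e\,p_t(0)$. All three claims follow from (8).

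*Case $h>0$.* Let $M_t=\sum_{s<t}q_s$ and $E_t=(q_t+\alpha hM_t)^2+\alpha hM_t^2$. The recursion reads $q_{t+1}+\alpha hM_{t+1}=(1-\eta h)q_t$. By (3), $(1-\eta h)^2\le1-2\alpha h$, so
$$E_{t+1}=(1-\eta h)^2q_t^2+\alpha h(M_t+q_t)^2\le E_t,\qquad E_1\le1-\alpha h.$$
By Cauchy–Schwarz, $q_t^2\le(1+\alpha h)E_t\le1$ for $t\ge1$. Hence $|q|\le1$ and $0\le p_t\le\min\{2/h,p_t(0)\}$. This proves a) and c).

For b), first let $h\ge2^{10}\mu$. If $\alpha=0$, then $|q|\le1/(\eta hT)\le4\mu/h$. If $\alpha=\eta^2\ell\ge\eta^2\mu$, then (3) forces $\mu\alpha T^2\ge1/64$. Since $\alpha hM_{T+1}^2\le1$,
$$|q|=\frac{|M_{T+1}-1|}T\le\frac2{T\sqrt{\alpha h}}\le16\sqrt{\mu/h}.$$
In both cases $|q|\le1/2$, so $p(1+q)=(1-q^2)/h\ge3/(4h)$.

Now let $h<2^{10}\mu$. For $t\le2^{-11}T$, (8) gives $q_t\ge1/2$, and hence $p_t\ge p_t(0)/2$. For the other $t$ we have $q_t\ge-1$ and $p_t\ge0$. As $T$ is large, averaging gives $1+q\ge c$ and $p\ge c/\mu$. ∎

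**Proof of Lemma A.2.** If $D=0$, the process is identically zero, so assume $D>0$. Let $W=S\bar H^{-1}$. Then $0\prec W\preceq I$ and $\mu I\preceq S\preceq\ell I$, and (3) gives $\alpha S\preceq W$. Define the energy
$$V_t=\|z_t+\alpha v_t\|_S^2+\alpha\|v_t\|_W^2+D^2/\mu .$$
It satisfies $\mu\|z_t\|^2\le2V_t$. Write $\mathbf E_tg_t=\bar Hz_t+a_t$. By (4), $\|a_t\|\le2D+3\mu\|z_t\|\le C\sqrt{\mu V_t}$.

Since $z_{t+1}+\alpha v_{t+1}=z_t-\eta g_t$, we have
$$\begin{aligned}V_{t+1}&=\|z_t-\eta g_t\|_S^2+\alpha\|v_t+g_t\|_W^2+D^2/\mu,\\V_t&\ge\|z_t\|_S^2+2\alpha\langle v_t,Sz_t\rangle+\alpha\|v_t\|_W^2+D^2/\mu.\end{aligned}$$
Subtract and take conditional expectations. The terms $2\alpha\langle v_t,Sz_t\rangle$ cancel because $W\bar H=S$, which leaves
$$\mathbf E_tV_{t+1}-V_t\le-2\eta\langle Sz_t,\bar Hz_t\rangle-2\eta\langle Sz_t,a_t\rangle+2\alpha\langle Wv_t,a_t\rangle+2\eta^2\ell\,\mathbf E_t\|g_t\|^2.$$
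The four terms on the right are at most, in order,
$$-2\eta\|Sz_t\|^2,\qquad\tfrac\eta2\|Sz_t\|^2+C\eta\mu V_t,\qquad C\sqrt{\alpha\mu}\,V_t,\qquad144\tau^2\eta\,(\mu V_t+\|Sz_t\|^2).$$
The last bound uses (4) and $\eta\ell\rho=\tau^2$. Both $\eta\mu$ and $\sqrt{\alpha\mu}$ are at most $1/T$, so
$$\mathbf E_tV_{t+1}\le(1+C/T)V_t-\eta\|Sz_t\|^2. \tag{9}$$
Thus $(1+C/T)^{-t}V_t$ is a nonnegative supermartingale started at $D^2/\mu$. By the maximal inequality, the first part of (5) fails with probability at most $C\tau$. Taking expectations in (9) and summing also gives
$$\max_{t\le T}\mathbf EV_t\le\frac{CD^2}\mu,\qquad\sum_{t<T}\mathbf E\|Sz_t\|^2\le\frac{CD^2}{\eta\mu}. \tag{10}$$

For the second part, write $g_t=b+Hz_t+e_t+\zeta_t$ with $\zeta_t=g_t-\mathbf E_tg_t$. The recursion is linear and time-invariant in the input $u_t=g_t-Hz_t$, and a constant input $u$ produces $z_t=-p_t(H)u$. Therefore $z_t=-\sum_{s<t}(p_{t-s}-p_{t-s-1})(H)u_s$, and
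$$\bar z+p(H)b=-\frac1T\sum_{s<T}p_{T-s}(H)(e_s+\zeta_s).$$
Lemma A.1a gives $\|\bar Hp_t(H)\|\le C$. By (4), (10) and $T\le1/(\eta\mu)$, we have $\|e_s\|_{L^2}\le C\tau D$ and $\sum_s\mathbf E\|\zeta_s\|^2\le C\rho D^2/(\eta\mu)$. The $\zeta_s$ are martingale differences, so
$$\mathbf E\|\bar H(\bar z+p(H)b)\|^2\le C\Big(\tau^2+\frac\rho{\eta\mu T^2}\Big)D^2.$$
By (3), either $\mu\eta T\ge1/8$ or $\mu\alpha T^2\ge1/8$. Hence $\rho/(\eta\mu T^2)\le\max\{64\rho\eta\mu,\,8\rho\alpha/\eta\}\le64\tau^2$. Markov's inequality completes the proof. ∎

**Proof of Lemma A.3.** Let $\nu\in\mathcal M$ attain $\psi(G)$. Comparing $\nu$ with $2\nu$ gives $G^2\le14\epsilon_\nu^2$. Hence
$$\psi(G)\le4\mathcal F_\nu=4\tau\epsilon_\nu^{3/2}/\sqrt{L_H}.$$
If $\nu>\mu_0$, comparing with $\nu/2$ gives $G^2\ge\frac78\epsilon_\nu^2$. This proves the bound on $\psi$.

Let $\mu$ be the least element of $\mathcal M$ that is at least $\max\{\nu,\gamma\}$. Then $G\le4\epsilon_\mu$ and $\gamma\le\mu$. If $\mu=\mu_0$, these inequalities make $x$ an $\epsilon$-local minimizer. Otherwise, $\mu=\nu$ gives (I), and $\mu>\nu$ gives (II) by minimality. ∎

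**Proof of Lemma A.4.** Lemma 2.1 applies at $x$. Let $\mathcal B$ be the ball around $x$ of radius $\tau\mu/L_H=\epsilon_\mu/(\tau\mu)$. On $\mathcal B$ we have $\|\nabla^2f-H\|\le\tau\mu$.

*Step 1: applying Lemma A.2.* We use two processes.

- For a block started at $y$, take $z_t=w_t-y$, $b=\nabla f(y)$ and $D=\|b\|$.
- For two blocks started at $y,y'$ and driven by the same samples, take $z_t=(w_t-w_t')-(y-y')$, $b=H(y-y')$ and $D=\|\bar H(y-y')\|$. Here $g_t$ is the difference of the two stochastic gradients.

While the iterates involved remain in $\mathcal B$, condition (4) follows from (2), SGC and Lemma 2.1. From the first time one of them is outside $\mathcal B$, continue the process with $g_t=b+Hz_t$ instead. This also satisfies (4), because $\|Hz\|\le\sqrt\rho\|Sz\|$.

Call the block, or pair of blocks, *good* if the resulting process satisfies (5). Given the past, this has probability at least $1-C\tau$.

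*Step 2: descent.* Let
$$\Phi(y)=f(y)+\frac{\|\nabla f(y)\|^2+\epsilon_\mu^2}{4\mu},$$
so that $\Psi\le\Phi$. Consider a good block that starts at $y$, stays in $\mathcal B$ and returns $y^+=y+\bar z$. By (5) and Lemma A.1a, $\|\bar H\bar z\|\le CD$. Taylor's formula, (2) and (5) give
$$\begin{aligned}f(y^+)-f(y)&\le-\tfrac12b^\top p(H)(I+q(H))b+C\sqrt\tau D^2/\mu,\\\|\nabla f(y^+)-q(H)b\|&\le C\sqrt\tau D.\end{aligned}$$
Since $q^2-1=-hp(1+q)$, it follows that
$$\Phi(y^+)-\Phi(y)\le-\frac1{4\mu}b^\top\bar Hp(H)(I+q(H))b+\frac{C\sqrt\tau D^2}\mu.$$
By Lemma A.1b, there are absolute constants $c_1>0$ and $C_1\ge1$ with
$$\Phi(y^+)\le\Phi(y)-c_1D^2/\mu,\qquad\|\nabla f(y^+)\|\le C_1D,\qquad\|\bar H(y^+-y)\|\le C_1D. \tag{11}$$

*Step 3: staying in the ball.* The choice of $r$ ensures
$$\|\bar H\theta\|\le\tau\epsilon_\mu,\qquad\|\nabla f(y_0)-\nabla f(x)\|\le\tau\epsilon_\mu,\qquad\Phi(y_0)\le\Phi(x)+C\tau\mathcal F_\mu.$$
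Put $A=\max\{6,\sqrt{7/c_1}\}$ and let $k<K$. Suppose that all blocks are good and that $\|\nabla f(y_i)\|\le A\epsilon_\mu$ for $i<k$. We claim that the blocks started at $y_0,\dots,y_k$ stay in $\mathcal B$.

By induction and (11), $\|\nabla f(y_k)\|\le C_1A\epsilon_\mu$ and $\|\bar H(y_k-x)\|\le CK\epsilon_\mu$. By (5), all points $y_k+z_t$ then lie within $C(K+\tau^{-1/2})\epsilon_\mu/\mu$ of $x$. This is less than the radius of $\mathcal B$, so the modification in Step 1 never occurs, and the claim follows. By (11), $y_{k+1}$ satisfies the last two bounds of (6).

*Step 4: case (I).* Here $\Phi(x)=\Psi(x)$ and $\|\nabla f(y_0)\|\ge\epsilon_\mu/4$. If the first block is good, then
$$\Psi(y_1)\le\Psi(x)-(c_1/16-C\tau)\mathcal F_\mu.$$
So $y_1$ satisfies (6) with probability at least $1-C\tau$.

*Step 5: case (II).* Let $u$ be a unit eigenvector of $H$ with eigenvalue $-\gamma$. For the analysis only, run a second trial $(y_k')$ with the same samples and the reflected perturbation $\theta-2\langle\theta,u\rangle u$. The two trials have the same law.

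With probability at least $9/10$ we have $|\langle\theta,u\rangle|\ge r/(10\sqrt d)$. So with probability at least $9/10-CK\tau\ge2/3$, this holds and all $2K$ blocks and all $K$ pairs are good. We work on this event.

Suppose that the gradients at $y_k$ and $y_k'$ have norm at most $A\epsilon_\mu$ for every $k<K$. Put $\hat y_k=\bar H(y_k-y_k')$. Step 3 and (11) give $\|\hat y_K\|\le CK\epsilon_\mu$, while (5) for pairs gives
$$\|\hat y_{k+1}-q(H)\hat y_k\|\le\sqrt\tau\,\|\hat y_k\|.$$
By Lemma A.1c, $\lambda:=\|q(H)\|=q(-\gamma)\ge1+c$. Since $\hat y_0$ is parallel to $u$, induction yields
$$\|\hat y_K-\lambda^K\hat y_0\|\le\big((\lambda+\sqrt\tau)^K-\lambda^K\big)\|\hat y_0\|\le\tfrac12\lambda^K\|\hat y_0\|.$$
Therefore
$$CK\epsilon_\mu\ge\|\hat y_K\|\ge(1+c)^K\frac{\tau\mu\,\epsilon_\mu}{10\sqrt d\,(L_G+2\mu)},$$
which contradicts the choice of $K$.

So there is a first $k<K$ at which one of the trials, say the first, has $\|\nabla f(y_k)\|>A\epsilon_\mu$. Since $G\le4\epsilon_\mu$, we have $\Phi(x)\le\Psi(x)+5\mathcal F_\mu$. By Step 3 and (11),
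$$\Psi(y_{k+1})\le\Phi(y_0)-c_1A^2\mathcal F_\mu\le\Psi(x)-\mathcal F_\mu.$$
One of the two trials thus satisfies (6) with probability at least $2/3$. By symmetry, each does so with probability at least $1/3$. ∎

## Appendix B: Proof of Theorem 4.1

The hard instance has $N$ stages. Each stage contains $n$ chains of length $m$, and a call to $F_j$ advances only along chain $j$. The next stage stays hidden until half of these $nm$ coordinates have been found.

**The construction.** Fix integers $n,m\ge1$ and $N\ge2$, and let $d_0=N(1+nm)$. Stage $k$ of a point in $\mathbb R^{d_0}$ consists of a *hub* $s_k\in\mathbb R$ and a vector $z^k\in\mathbb R^{nm}$, divided into $n$ *strands* $z^{k,j}\in\mathbb R^m$. Put
$$y^k=z^k-s_k\mathbf 1/\sqrt{nm}.$$
The linear map $(s,z)\mapsto(s,y)$ and its inverse have norm at most $2$.

Define the symmetric matrix $P$ by $u^\top Pu=m^2\big(u_1^2+\sum_{i=2}^m(u_i-u_{i-1})^2\big)$. By Cauchy–Schwarz, $I\preceq P\preceq4m^2I$. We write $Py$ for $P$ applied to every strand.

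Fix smooth non-decreasing functions $\omega,\phi:\mathbb R\to[0,\infty)$ with compactly supported derivatives. We require $\omega=0$ on $(-\infty,1]$, $\omega=1$ on $[2,\infty)$ and $\phi'=3$ on $[-1,2]$. Let $\chi(t)=1-\omega(4t)$, which equals $1$ for $t\le1/4$ and $0$ for $t\ge1/2$. Define the gates $\Gamma_0=1$ and $\Gamma_k=\omega(s_k)\chi(\|y^k\|)$, and put
$$Q_j=\frac12\|s\|^2+\frac n2\sum_{k=1}^N(y^{k,j})^\top Py^{k,j},\qquad\Theta=\sum_{k=1}^N\Gamma_{k-1}\,\phi(s_k).$$

To defeat randomized algorithms, we hide this instance among $M$ copies of its quadratic part. For $X\in\mathbb R^{d_0\times M}$ with Frobenius norm $\|X\|$, let
$$F_j(X)=\sum_{i=1}^MQ_j(Xe_i)-\chi(\|X\|/R)\,\Theta(Xe_1),\qquad f=\frac1n\sum_{j=1}^nF_j.$$
Here $R=C_2N$ for a sufficiently large absolute integer $C_2$.

**Lemma B.1.** *For every $M$:*

*a) Assumption 2.2 holds with constant $C\sqrt n\,m^2$, the gradient $\nabla f$ is $Cm^2$-Lipschitz, and each $\nabla^2F_j$ is $C$-Lipschitz. Also $f(0)-f^*\le CN$ and $\|\nabla f(0)\|=3$.*

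*b) SGC holds with constant $17n$.*

*c) If $\|\nabla f(X)\|\le1/8$, then $\|X\|\le R$ and the hub $s_N$ of $Xe_1$ exceeds $2$.*

**Lemma B.2.** *Let $B=\lfloor(N-1)nm/2\rfloor$ and $M=1000R^2(B+1)d_0$. Let $O$ be a uniformly random orthogonal transformation of $\mathbb R^{d_0M}$. Any algorithm that makes at most $B$ calls to the functions $x\mapsto F_j(Ox)$ returns a point $x$ with $\|\nabla f(Ox)\|>1/8$ with probability at least $9/10$.*

**Finishing the proof.** Take $n=\max\{1,\lfloor\rho/17\rfloor\}$. Then SGC holds with constant $\rho$, trivially so when $n=1$. Use the rescaled functions
$$x\mapsto8\epsilon\sigma F_j(Ox/\sigma),\qquad\sigma=C\sqrt{\epsilon/L_H},$$
with $C$ large enough that their Hessians are $L_H$-Lipschitz. By Lemma B.1a, Assumption 2.2 and (1) hold for
$$m=\Big\lfloor c'\Big(\frac{L_G^2}{\rho L_H\epsilon}\Big)^{1/4}\Big\rfloor,\qquad N=\Big\lfloor\frac{c'\Delta\sqrt{L_H}}{\epsilon^{3/2}}\Big\rfloor,$$
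where $c'$ is a small absolute constant. The conditions on $\epsilon$ ensure $m\ge1$ and $N\ge3$. Lemma B.2 now gives the theorem, because
$$B\ge cNnm\ge c\,\rho^{3/4}L_G^{1/2}L_H^{1/4}\Delta\,\epsilon^{-7/4}. \qquad∎$$

### B.1 Proofs of Lemmas related to the Lower Bound

**Proof of Lemma B.1.** a) Each summand of $\Theta$ has derivatives of orders $0$ to $3$ bounded by $C$, independently of $n$ and $m$. Summands of the same parity depend on disjoint coordinates. Hence $0\le\Theta\le CN$ and $\|\nabla\Theta\|\le C\sqrt N$, and the second and third derivatives of $\Theta$ have norm at most $C$. Since $R\ge N$, the same bounds hold for $\chi(\|X\|/R)\Theta(Xe_1)$, with constants independent of $C_2$.

Only the strand terms of $F_j$ depend on $j$. Let $y^{(j)}$ collect the $j$-th strands of all stages and columns. The gradient of these terms is linear in $X$ and has norm at most $2n\|Py^{(j)}\|$. Its mean square over $j$ is therefore at most
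$$4n\|Py\|^2\le Cnm^4\|X\|^2. \tag{12}$$
The quadratic part $Q$ of $f$ satisfies $\frac14I\preceq\nabla^2Q\preceq Cm^2I$. These facts give the Lipschitz bounds. Finally, $f(0)\le0$ and $f\ge-CN$, and the only nonzero partial derivative at $0$ is $-\phi'(0)=-3$.

b) By (12), the variance of $\nabla F_j$ is at most $4n\|Py\|^2$. It suffices to show that $\|Py\|\le2\|\nabla f\|$.

If $\|X\|\ge R/4$, then $\|\nabla Q\|\ge R/16$. For large $C_2$ this gives $\|\nabla f\|\ge\frac12\|\nabla Q\|>1/8$. Since $\nabla_zQ=Py$, the claim follows.

If $\|X\|<R/4$, the cutoff equals $1$. As $\omega,\phi\ge0$ and $\chi'\le0$, in every stage and column we have $\nabla_{z^k}f=(P+\lambda_kI)y^k$ for some $\lambda_k\ge0$. Therefore
$$\|y\|\le\|Py\|\le\|\nabla f\|. \tag{13}$$

c) By the proof of b), $\|X\|<R/4$. By (13), $\chi(\|y^k\|)=1$ for every $k$. In the coordinates $(s,y)$, the gradient of $f$ has norm at most $1/4$. Its $s_k$-component in the first column is at most $s_k-\Gamma_{k-1}\phi'(s_k)$.

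If $\Gamma_{k-1}=1$ and $s_k\le2$, this component is at most $-1$, which is impossible. So $\Gamma_{k-1}=1$ implies $s_k>2$ and $\Gamma_k=1$. Induction from $\Gamma_0=1$ gives $s_N>2$. ∎

**Proof of Lemma B.2.** Condition on the algorithm's own randomness. We may assume it makes exactly $B$ calls, at points $x_1,\dots,x_B$, and we write $x_{B+1}$ for its output.

*New directions are random.* Let $\mathcal V_t$ be the span of the first $t$ query points and returned gradients. To answer a call $(j,x_t)$, first expose $Ox_t$. This determines $F_j(Ox_t)$ and $\nabla F_j(Ox_t)$. Then expose $O^\top\nabla F_j(Ox_t)$.

Each exposure is the image or preimage of a vector determined by earlier exposures. By invariance of Haar measure, $O$ remains conditionally a uniformly random isometry from $\mathcal V_t^\perp$ onto $(O\mathcal V_t)^\perp$. So the component of $Ox_{t+1}$ orthogonal to $O\mathcal V_t$, if nonzero, has a uniformly random direction. On an enlarged probability space there are therefore independent standard Gaussian matrices $\Xi_1,\dots,\Xi_{B+1}\in\mathbb R^{d_0\times M}$ with
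$$Ox_{t+1}\in O\mathcal V_t+\mathbb R\,\Xi_{t+1}. \tag{14}$$

Let $\mathcal W\subset\mathbb R^M$ be the span of all their rows, and let $\Pi$ be the orthogonal projection onto $\mathcal W$. Then $\mathbf E\|\Pi e_1\|^2=(B+1)d_0/M$. By Markov's inequality, $\|\Pi e_1\|\le1/(10R)$ with probability at least $9/10$. We work on this event.

*Visible coordinates.* We define a set $\mathcal I_t\subset\{1,\dots,d_0\}$ of coordinates that are visible after $t$ calls. Initially the current stage is $k=1$, and only $s_1$ is visible. A call to $F_j$ makes visible the next coordinate, if any, of strand $j$ in the current stage. Once more than $nm/2$ strand coordinates of stage $k$ are visible, all of stage $k$ and the hub $s_{k+1}$ become visible, and stage $k+1$ becomes current.

Each stage takes more than $nm/2$ calls, so $s_N\notin\mathcal I_B$. If call $t+1$ is made to $F_j$, the tridiagonal form of $P$ shows that $\nabla^2Q_j$ maps vectors supported on $\mathcal I_t$ to vectors supported on $\mathcal I_{t+1}$.

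*Induction.* Let $\mathcal U_t$ be the space of matrices $ae_1^\top+Y$, where $a$ is supported on $\mathcal I_t$ and the rows of $Y$ lie in $\mathcal W$. The invisible rows of any $X\in\mathcal U_t$ lie in $\mathcal W$. Hence
$$X\in\mathcal U_t,\ \|X\|\le R\quad\Longrightarrow\quad\text{the invisible part of }Xe_1\text{ has norm at most }\tfrac1{10}. \tag{15}$$

We show by induction that $O\mathcal V_t\subset\mathcal U_t$. Given this at time $t$, (14) places the next query $X=Ox_{t+1}$ in $\mathcal U_t$. The gradient of the quadratic part of $F_j$ is $(\nabla^2Q_j)X$, which lies in $\mathcal U_{t+1}$. If $\|X\|>R$, the remaining term of $F_j$ vanishes near $X$.

If $\|X\|\le R$, let $k$ be the current stage. By (15), $|s_l|\le1/10$ for all $l>k$. At least half of the coordinates of $z^k$ are invisible, so either $s_k<1$ or
$$\|y^k\|\ge\frac1{\sqrt2}-\frac1{10}>\frac12.$$
Thus every gate $\Gamma_l$ with $l\ge k$ vanishes near $Xe_1$, and $\nabla\Theta(Xe_1)$ is supported on $\mathcal I_t$. Differentiating the cutoff contributes only a multiple of $X$. In all cases $\nabla F_j(X)\in\mathcal U_{t+1}$, which completes the induction.

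By (14), the output $X=Ox_{B+1}$ lies in $\mathcal U_B$. By (15), either $\|X\|>R$ or $|s_N|\le1/10$. Lemma B.1c then gives $\|\nabla f(X)\|>1/8$. ∎
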